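# A short correctness proof for the active learning of bidirectional deterministic finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dieck and Verwer gave an $L^*$-style algorithm that learns a bidirectional deterministic finite automaton (biDFA) from membership, equivalence and centre function queries. They showed that it returns the canonical biDFA within the query bounds known for ordinary finite automata. We give a simpler, self-contained proof of both statements, based on one observation about a single step of a hypothesis. Applied along the access words, the observation shows that a hypothesis with the right language has the right transitions. Applied along a counterexample, it shows that the next hypothesis is larger.

## 1 Introduction

A deterministic finite automaton (DFA) can be learned efficiently from a teacher who answers membership and equivalence queries [1]. Dieck and Verwer [2] extended this result to biDFAs. These automata consume their input from both ends, with the current state choosing the end, and so they recognise non-regular languages such as the palindromes. The teacher holds a language $L$ and a strictly stable centre function $c$, which prescribes where the two heads should meet on each word. The main result of [2] is that the learner returns the canonical biDFA for $c$ and $L$ (Theorem 1 there) after polynomially many queries (Theorem 2 there).

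For DFAs, the output is canonical by counting: it recognises $L$ and has no more states than the minimal DFA. For biDFAs this is not enough, because an equivalence query checks only the language, while the size of the canonical automaton also depends on $c$. Over $\{a,b\}$, for example, the words beginning with $a$ need three states when read from the left and two when read from the right.

The proof in [2] therefore introduces the centre function $c'$ of the output. It shows by contradiction that the output is minimal for $c'$, argues separately that $c'=c$, and relies on the Myhill–Nerode theorem for biDFAs [3] to obtain an isomorphism.

In this paper we write down the isomorphism directly. The only point that needs an argument is that it preserves transitions. This follows from a lemma with a three-sentence proof (Lemma 1), and the same lemma gives termination. We need neither a second centre function nor a minimality argument for the output. The algorithm, the assumptions and the asymptotic bounds are those of [2], and no earlier result is used without proof.

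### 1.1 Related work

Automata that read from both ends were studied under the name biautomata by Klíma and Polák [7] and by Holzer and Jakobi [4]. The deterministic model used here is that of Jirásková and Klíma [6]. Centre functions, strict stability and the canonical biDFA come from Dieck and Verwer [3]. Proposition 1 below is their result, which we reprove for completeness. Nagy [8] gives a related characterisation by prefix-suffix pairs, and the observation that begins our proof of Proposition 1(b) is his Lemma 1.

Observation tables and induction over access words go back to Angluin [1]. Finding a faulty step by binary search is due to Rivest and Schapire [9], and Isberner and Steffen [5] give an abstract account of it. Lemma 1 is the two-headed form of the observation behind that search. Our presentation in terms of separating words and wrong configurations is close to Worrell's notes on the DFA case [11]. Isomorphism theorems for learners of other models appear, for instance, in [10,12], where the language alone determines the target.

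Our contribution is to use the Rivest–Schapire observation in both directions, and to apply it also when there is *no* counterexample. The only earlier proof of the biDFA theorems that we know is the one in [2]. Table 1 compares the two.

| Claim | Proof in [2] | Proof here |
|---|---|---|
| The output is canonical | The next two rows and the uniqueness result of [3] | Lemma 1 along the access words |
| The output is minimal | The theorem of [3] for $c'$, pigeonhole, and a contradiction involving three classes | Consequence of the first row |
| The output defines $c$ | Separate argument from strict stability of $c$ and $c'$ | Consequence of the first row |
| A counterexample yields a new state | Decomposition into prefix, infix and suffix, aligned with $c$ | Lemma 1 at one step of the run |

**Table 1.** The ingredients of the two proofs.

## 2 Background

Fix a finite non-empty alphabet $\Sigma$ and a language $L\subseteq\Sigma^*$. The empty word is $\lambda$.

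**Definition 1 (Centre function).** *A centre function $c$ assigns to each word $w$ an integer with $0\le c(w)\le |w|$. If $w=uv$ and $|u|=c(w)$, we write $w\cdot_c m=umv$ for the insertion of a word $m$ at the centre of $w$.*

In particular, $\lambda\cdot_c m=m$ and $w\cdot_c\lambda=w$. A word $e$ *separates* $u$ from $v$ if exactly one of $u\cdot_c e$ and $v\cdot_c e$ lies in $L$. A set separates two words if one of its elements does. Two words are *inter-equivalent* if no word separates them. We write $[w]$ for the class of $w$, and $n$ for the number of classes, which may be infinite.

**Definition 2 (biDFA).** *A biDFA consists of a finite set $Q$ of states, each oriented either left or right, an initial state, a set of accepting states, and a transition function $\delta:Q\times\Sigma\to Q$. A configuration is a pair of a state and an unread word. For $s\in\Sigma$ and $e\in\Sigma^*$, a step reading $s$ has the form*

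$$(q,se)\to(\delta(q,s),e)\ \text{ if } q \text{ is left},\qquad (q,es)\to(\delta(q,s),e)\ \text{ if } q\text{ is right}.$$

The run from a configuration takes steps until the unread word is empty, and it accepts if its last state is accepting. The run *on* $x$ starts in the initial state with $x$ unread. The automaton *recognises* the set of words on which its run accepts. It *defines* $c$ if, for every $x$, the run on $x$ takes exactly $c(x)$ steps from left states. An isomorphism is a bijection of states that preserves the initial state, acceptance, orientation and transitions.

**Definition 3 (Strict stability).** *A centre function $c$ is strictly stable for $L$ if the shift $c(w\cdot_c s)-c(w)$, for $w\in\Sigma^*$ and $s\in\Sigma$, is always $0$ or $1$ and depends only on $[w]$. We call $w$ left if the shift is $1$ and right if it is $0$.*

From now on, $c$ is strictly stable for $L$. When a letter is inserted into a left word, the new centre lies just after that letter. For a right word, it lies just before it. Hence

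$$(w\cdot_c s)\cdot_c e=\begin{cases}w\cdot_c(se)&\text{if } w\text{ is left},\\ w\cdot_c(es)&\text{if } w\text{ is right}.\end{cases}\tag{1}$$

The *canonical automaton* $C$ has the classes as its states, with $[\lambda]$ initial. The state $[w]$ has the orientation of $w$, is accepting if $w\in L$, and moves to $[w\cdot_c s]$ on the letter $s$.

This is well defined. Inter-equivalent words $u,v$ have the same orientation and agree on membership in $L$. If some $e$ separated $u\cdot_c s$ from $v\cdot_c s$, then by (1) either $se$ or $es$ would separate $u$ from $v$. The definition of $C$ and of its runs makes sense for any $n$, and $C$ is a biDFA exactly when $n$ is finite.

**Proposition 1 (Canonical automaton).**

*(a) The run of $C$ on $x$ ends in $[x]$. Moreover, $C$ recognises $L$ and defines $c$.*

*(b) Every biDFA that recognises $L$ and defines $c$ has at least $n$ states, and it is isomorphic to $C$ if it has exactly $n$.*

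*Proof.* (a) Let $s_1,\dots,s_k$ be the letters of $x$ in the order in which $C$ reads them. Put $w_0=\lambda$ and $w_i=w_{i-1}\cdot_c s_i$. The configuration after $i$ steps has the form $([w_i],x_i)$. Step $i$ starts in a left state exactly when $w_{i-1}$ is left. Therefore $c(w_k)$ counts the steps from left states, and (1) gives $w_i\cdot_c x_i=w_{i-1}\cdot_c x_{i-1}$. Since $x_0=x$ and $x_k=\lambda$, we get $w_k=x$, and all three claims follow.

(b) Let $q(w)$ be the last state of the run on $w$ in such a biDFA. The heads meet at the centre of $w$, so on input $w\cdot_c m$ they see the same letters for the first $|w|$ steps and reach $(q(w),m)$. Hence $q(w)$ determines $[w]$, and there are at least $n$ states. If there are exactly $n$, then $q(w)\mapsto[w]$ is a bijection, and it preserves the initial state and acceptance. Taking $m=s$ shows that $\delta(q(w),s)=q(w\cdot_c s)$, and that $q(w)$ is left exactly when $c(w\cdot_c s)=c(w)+1$. So it preserves transitions and orientation too. □

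The proposition justifies calling $C$ the minimal biDFA for $c$ and $L$. To identify the learner's output with $C$, we will need only that every state of $C$ is reachable, which is contained in (a).

## 3 The algorithm

We restate the algorithm of [2]. A membership query asks whether $w\in L$, and a centre query asks for $c(w)$. An equivalence query asks whether a given biDFA recognises $L$. If it does not, the teacher returns a *counterexample*, a word on which the two disagree.

The learner keeps a set $A$ of *access words* and a set $E$ of *extensions*. When a word enters $A$, two centre queries determine its centre and orientation. This also gives the centres of its one-letter insertions. Using membership queries, the learner maintains a table that records which of the words

$$a\cdot_c e\quad\text{and}\quad(a\cdot_c s)\cdot_c e\qquad(a\in A,\ s\in\Sigma,\ e\in E)$$

lie in $L$.

Each hypothesis has $A$ as its set of states. Call a configuration $(a,m)$ of a hypothesis **wrong** if exactly one of the following holds: the run from $(a,m)$ accepts; the word $a\cdot_c m$ lies in $L$. One membership query decides whether a configuration is wrong.

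> **Algorithm 1** (Dieck and Verwer)
>
> 1. Set $A=E=\{\lambda\}$.
> 2. While there are $a\in A$ and $s\in\Sigma$ such that $E$ separates $a\cdot_c s$ from every word in $A$, add one such $a\cdot_c s$ to $A$.
> 3. Build the hypothesis $H$ with states $A$, initial state $\lambda$ and accepting states $A\cap L$. Each state has its orientation as a word. Let $\delta(a,s)$ be the word in $A$ that $E$ does not separate from $a\cdot_c s$.
> 4. Ask an equivalence query. If $H$ recognises $L$, return $H$.
> 5. Otherwise, run $H$ on the counterexample. By binary search, find a step $(a,m)\to(b,e)$ from a wrong configuration to one that is not wrong. Add $e$ to $E$ and go to line 2.

By the rule in line 2, and because $E$ only grows,

$$E\text{ separates any two distinct access words.}\tag{2}$$

Thus the word $\delta(a,s)$ in line 3, which exists because line 2 has finished, is unique. The definition of a wrong configuration gives immediately that

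$$(\lambda,x)\text{ is wrong iff }x\text{ is a counterexample,}\qquad(a,\lambda)\text{ is never wrong.}\tag{3}$$

So the run on a counterexample $x$ begins with a wrong configuration and ends with one that is not wrong. The search in line 5 tests the middle configuration and continues in the half that again has this property. It reaches a single step after at most $\lceil\log_2|x|\rceil$ membership queries.

Line 5 is the search described in the text of [2]. The accompanying listing, Algorithm 2 there, needs routine repairs: for example, as printed it resets the unread word before returning it.

### 3.1 Correctness and running time

Both theorems follow from the next lemma, which holds for every hypothesis.

**Lemma 1 (One step).** *Let $(a,m)\to(b,e)$ be a step of $H$ that reads $s$. Then $e$ separates $a\cdot_c s$ from $b$ if and only if exactly one of the two configurations is wrong.*

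*Proof.* The runs from the two configurations end in the same state. So exactly one configuration is wrong if and only if exactly one of $a\cdot_c m$ and $b\cdot_c e$ lies in $L$. By (1), $a\cdot_c m=(a\cdot_c s)\cdot_c e$. □

The lemma applies to every $a\in A$, $s\in\Sigma$ and $e\in\Sigma^*$: take $b=\delta(a,s)$, and take $m=se$ or $m=es$ according to the orientation of $a$.

**Theorem 1.** *Suppose that Algorithm 1, run with a teacher for $L$ and a strictly stable centre function $c$, returns $H$. Then $a\mapsto[a]$ is an isomorphism from $H$ to the canonical automaton $C$.*

*Proof.* We first show, by induction on $|b|$, that no configuration $(b,e)$ is wrong. For $b=\lambda$ this follows from (3), since there is no counterexample. Any other access word is $b=a\cdot_c s$ for a shorter access word $a$. Nothing separates $b$ from itself, so $\delta(a,s)=b$, and in the step $(a,m)\to(b,e)$ reading $s$, Lemma 1 says that both configurations are wrong or neither is. By induction, neither is.

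Now apply Lemma 1 to arbitrary $a$, $s$ and $e$. As no configuration is wrong, no $e$ separates $a\cdot_c s$ from $\delta(a,s)$. That is,

$$[\delta(a,s)]=[a\cdot_c s],$$

so the map preserves transitions. It preserves the initial state, acceptance and orientation by construction, and it is injective by (2). Its image contains $[\lambda]$ and is closed under transitions. Since every state of $C$ is reachable, the map is surjective. □

It remains to show that the algorithm halts whenever there is a biDFA to learn. By Proposition 1, a biDFA that recognises $L$ and defines $c$ exists exactly when $n$ is finite, and the minimal one then has $n$ states.

**Theorem 2.** *If $n$ is finite, Algorithm 1 returns the minimal biDFA for $c$ and $L$ after at most $n$ equivalence queries, $2n$ centre queries and*

$$n^2(|\Sigma|+1)+n\lceil\log_2\ell\rceil$$

*membership queries. Here $\ell$ is the length of the longest counterexample, or $1$ if there is none.*

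*Proof.* By (2), we always have $|A|\le n$. So line 2 always finishes, and at most $2n$ centre queries are asked.

Suppose line 5 finds a step $(a,m)\to(b,e)$ that reads $s$. By the definition of $\delta$, the set $E$ already separates $a\cdot_c s$ from every access word other than $b$. By Lemma 1, the new extension $e$ separates it from $b$. Hence line 2 enlarges $A$ after every counterexample.

There are therefore at most $n-1$ counterexamples and at most $n$ equivalence queries. The algorithm halts, and its output is isomorphic to $C$ by Theorem 1. Each counterexample adds one extension, so $|E|\le n$ and the table has at most $n^2(|\Sigma|+1)$ entries. Each search costs at most $\lceil\log_2\ell\rceil$ further membership queries. □

Access words are shorter than $n$ and extensions are shorter than $\ell$. The learner's running time is thus polynomial in $n$, $|\Sigma|$ and $\ell$.

## 4 Discussion

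Theorems 1 and 2 give the corresponding theorems of [2] in full, with an explicit isomorphism and explicit constants. The proof also explains why a teacher who checks only the language can force the right centre function. The hypothesis follows $c$ on the access words by construction. If its language is right, Lemma 1 carries correctness from the initial state to every state, and from there to every transition.

Avoiding the centre function of the hypothesis removes two delicate points. First, the heads of an incorrect hypothesis need not follow $c$ on a counterexample. Lemma 1 is unaffected, because it uses $c$ only on access words and their one-letter insertions. Second, the proof in [2] uses strict stability of $c'$, which it regards as automatic for biDFAs. In general it is not. Take two accepting states of opposite orientation, exchanged by every letter. The language is $\Sigma^*$, so all words are inter-equivalent, yet both shifts occur. For the returned automaton the property does hold, and here it is a consequence of Theorem 1.

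Finally, the proof of Theorem 1 never uses how the extensions were chosen. It therefore remains valid for any rule that adds words to $E$, including the warm start of [2], provided that the equivalence and centre oracles are exact.
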